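# The entropy threshold for large, nearly equidistant multiplets of binary solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baldassi, Della Vecchia, Lucibello and Zecchina proposed to detect dense regions of the symmetric binary perceptron through multiplets: $y$ solutions at a common distance $xN$, with $y$ arbitrarily large. They established the case $y=2$ at small load, up to a numerical optimization. We ask how far such results can be taken using only the number of solutions. For every $0<x<1/2$ we determine the entropy above which an arbitrary subset of $\{\pm1\}^N$ must contain, for every fixed $y$, a set of $y$ points at mutual distances $xN+o(N)$. The threshold is given by a scalar max–min formula, and packings of clusters show that it is optimal. It equals the entropy of a Hamming ball for $x\ge1/3$ and exceeds it for $x<(\sqrt5-1)/4$. For $2/5\le x<1/2$ the same threshold holds for exactly prescribed even distances. As an application, below a load that depends on $x$ but not on $y$, the isolated solutions of the perceptron already form nearly equidistant multiplets of every size.

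## I. Introduction

Almost all solutions of a random binary perceptron are isolated [3–5], yet learning algorithms succeed at small load. The proposed explanation is that they reach rare regions where solutions are dense [6]. To put this picture on a rigorous footing, Baldassi et al. [1] studied multiplets of equidistant solutions in the symmetric model of ref. [2]. Their second moment bound covers pairs. They asked for a range of loads in which multiplets of *every* size exist at small distances.

Later work has relied on the randomness of the patterns. Connected clusters of linear diameter were constructed in ref. [7], and the local entropy around high-margin solutions was analysed in ref. [8]. The absence of nearly equidistant multiplets was shown in ref. [9] to obstruct stable algorithms.

Multiplets can also exist simply because solutions are numerous. Frankl and Rödl [10] proved that a subset of the cube of density $e^{-\epsilon N}$ contains $y$ equidistant points if $\epsilon$ is small in terms of $y$. Kupavskii, Sagdeev and Zakharov [11] obtained rates $\epsilon$ of order $1/y$, and their Euclidean bounds were improved in ref. [12]. Ref. [13] treats bounded distances, and ref. [14] treats pairs in Euclidean space. A rate that vanishes with $y$ gives no range of loads valid for all multiplets.

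In this paper we find the optimal rate that is valid for all $y$, at every distance $x<1/2$, when the distances are prescribed up to $o(N)$. We know of no published determination of this rate. In sec. II we state the results. In sec. III we construct the extremal sets and prove the matching bound. In sec. IV we pass to exact distances, with no loss in the rate for $x\ge2/5$. In sec. V we return to the perceptron.

Several ingredients are borrowed. The construction combines packings in the spirit of ref. [15] with random coding for list decoding [16]. We use a weak Gaussian observation to concentrate overlaps [17], the pinning lemma [18], and Ramsey's theorem along interpolating paths as in ref. [9]. Lemma 2 is a variant of the rectangle bounds for set disjointness [19]. The step that makes the bound sharp is a fixed point argument, which adapts a noisy channel to the clusters that the same channel produces.

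## II. Multiplets and entropy

### A. Model definition

The rectangular binary perceptron (RBP) has $\lfloor\alpha N\rfloor$ patterns $\xi^\mu$ with i.i.d. $\mathcal N(0,1/N)$ entries. Its solutions are the $w\in\{\pm1\}^N$ with $|\xi^\mu\cdot w|\le K$ for all $\mu$. Until sec. V we replace the solution space by an arbitrary set $A\subseteq\{\pm1\}^N$.

A *$(y,x,\eta)$-multiplet* is a set of $y$ configurations whose pairwise Hamming distances lie in $[(x-\eta)N,(x+\eta)N]$. An *exact $y$-multiplet at distance $d$* has all pairwise distances equal to $d$. For $y\ge3$ this forces $d$ to be even.

The *entropy threshold* $s_c(x)$ is the infimum of the numbers $s$ with the following property: for every $y$ and $\eta>0$ and all large $N$, each $A$ with $|A|\ge e^{sN}$ contains a $(y,x,\eta)$-multiplet.

Logarithms are natural. We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy, and $H_2$ for the binary entropy function. Throughout,
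$$q=1-2x,\qquad r=r(x)=\frac{1-\sqrt{1-2x}}2 .$$
Two typical points of a Hamming ball of radius $rN$ are at distance $xN$ and have overlap $w\cdot w'=qN$, to leading order.

### B. The threshold

A finitely valued random pair $(m,\sigma)\in[-1,1]\times\{\pm1\}$ is *admissible* if
$$\mathbb E[\sigma\mid m]=m,\qquad \mathbb E\,m^2\ge q .$$
An *estimator* is a finitely valued $b\in[-1,1]$, coupled in any way with $(m,\sigma)$, such that $\mathbb E(\sigma-b)^2\le1-q$. Define
$$\Psi(x)=\sup_{(m,\sigma)\ \mathrm{admissible}}\ \ \inf_{b\ \mathrm{estimator}}\ \big[H(\sigma\mid m)+I(m;b)\big].\tag{1}$$

One should read $m$ as a coordinate of the centre of a cluster and $\sigma$ as a coordinate of one of its points. The variable $b$ is a coordinate of the barycentre of points taken from different clusters. The two terms in (1) then count the points in a cluster and the clusters.

**Theorem 1.** For every $0<x<1/2$ we have $s_c(x)=\Psi(x)$.

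The next statement is proved in Appendix B.

**Theorem 2.**

(a) For $1/3\le x<1/2$, $\Psi(x)=H_2(r)$.

(b) For $0<x<(\sqrt5-1)/4=0.309\ldots$, $\Psi(x)>H_2(r)$.

(c) For all $0<x<1/2$, $\Psi(x)\le\ln2-H_2(x)+H_2(r)$. As $x\to0$,
$$\Psi(x)=\ln2-\frac x2\ln\frac e{2x}+O\Big(x^2\ln\frac1x\Big).$$

**Theorem 3.** Suppose that $2/5\le x<1/2$ and $s>H_2(r)$, or that $0<x<2/5$ and $s=\ln2-x/4$. For every $y$ there is $\eta>0$ such that, for large $N$, each $A$ with $|A|\ge e^{sN}$ contains an exact $y$-multiplet at every even distance $d$ with $|d-xN|\le\eta N$.

By Theorems 1 and 2(a), the value $H_2(r)$ in Theorem 3 cannot be lowered.

## III. Nearly equidistant multiplets: matching bounds

### A. Lower bound: packings of clusters

Fix an admissible pair with law $P$, and let
$$R(q')=\inf\{I(m;b):\ \mathbb E(\sigma-b)^2\le1-q'\}.$$
Replacing $b$ by $\sigma$ with probability $\theta$ multiplies the mean square error by $1-\theta$ and adds at most $\theta\ln2$ to $I(m;b)$. Hence $R(q')\to R(q)$ as $q'\uparrow q$.

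Take $x<x_1<x'$, put $q'=1-2x'$, and let $0\le R<R(q')$. If $R(q')=0$, take $R=0$, which gives a single cluster below.

Choose joint types (empirical laws) $P_N\to P$ on $\operatorname{supp}(m)\times\{\pm1\}$. Draw $\lceil e^{RN}\rceil$ centres $\mathbf m$ independently and uniformly among the sequences whose type is the first marginal of $P_N$. The *cluster* of $\mathbf m$ consists of all $w$ such that $(\mathbf m,w)$ has type $P_N$. It has $e^{NH(\sigma|m)+o(N)}$ points, each with $\|w-\mathbf m\|^2\le(2x+o(1))N$. Let $A$ be the union of the clusters.

If $w^1,\dots,w^\ell$ have barycentre $\mathbf b$ and mean pairwise distance $\bar xN$, then
$$\min_{z\in\mathbb R^N}\frac1\ell\sum_a\|w^a-z\|^2=\frac1\ell\sum_a\|w^a-\mathbf b\|^2=2\bar x\Big(1-\frac1\ell\Big)N.\tag{2}$$
So for a large constant $\ell$, no cluster contains $\ell$ points with $\bar x\ge x_1$.

Now suppose that $\ell$ different clusters contain points $w^a$, not necessarily distinct, with $\bar x\le x'$. Let $Q_a$ be the type of $(\mathbf m^a,w^a,\mathbf b)$. The average of the $Q_a$ has marginal $P_N$, and by (2) it satisfies $\mathbb E(\sigma-b)^2\le1-q'$. Convexity of mutual information, and compactness on the fixed finite alphabet, give
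$$\frac1\ell\sum_aI_{Q_a}(m;b)\ge R(q')-o(1).$$

There are at most $(\ell+1)^N$ barycentres and polynomially many types. For fixed $\mathbf b$, a random centre has a given joint type with $\mathbf b$ with probability at most $e^{-NI(m;b)+o(N)}$. The probability that such $\ell$ clusters exist is therefore at most
$$(\ell+1)^N\,e^{\ell N(R-R(q'))+o(N)},$$
which vanishes if $\ell$ is large.

Fix centres for which there are no such clusters. Then each point lies in fewer than $\ell$ clusters, so $|A|\ge e^{N(R+H(\sigma|m))-o(N)}$. Among any $\ell^2$ points of $A$, either $\ell$ lie in one cluster or $\ell$ lie in different clusters. Thus no $\ell^2$ points have all their distances in $[x_1N,x'N]$.

Finally, append constant coordinates so that the midpoint of this window becomes $x$ in normalized units. This multiplies the entropy by $2x/(x_1+x')$. Letting $R\uparrow R(q')$ and $x'\downarrow x$, we obtain:

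**Lower Bound.** For $0<x<1/2$, $s_c(x)\ge\Psi(x)$.

These examples can be realized by perceptrons with exponentially many non-random patterns. Indeed, passing to $A\cup(-A)$ at most doubles the largest multiplet, and the pattern $Kv/(N-1)$ excludes exactly the configurations $\pm v$.

### B. Upper bound: centres that survive noise

Fix a finite alphabet $\mathcal B\subset[-1,1]$ and $\lambda>0$. A *channel* on $A$ is a family of laws $W_i(\cdot\mid w)$ on $\mathcal B$, for $i\le N$ and $w\in A$, with all masses at least $\lambda$. Given the input $X=w$, the output $B\in\mathcal B^N$ has independent coordinates with these laws. Each $W_i$ may depend on the whole of $w$.

We also observe $J_t=tX+G$, where $G$ is an independent standard Gaussian vector. From here on, $o(1)$ terms and "large $N$" depend only on the fixed constants, and not on $A$ or on the channel.

The first lemma says that the posterior mean is stable. Its proof is in Appendix A.

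**Lemma 1.** Given $\lambda$ and $\tau,\zeta\in(0,1/2]$, there is $\kappa>0$ with the following property. For every $A$ and every channel there are $t\in[\tau/2,\tau]$ and $A'\subseteq A$ with $|A'|\ge(1-\zeta)|A|$ such that, if $X$ is uniform on $A'$, $O=(B,J_t)$ and $\bar X(O)=\mathbb E[X\mid O]$, then:

(i) For any $U$ coupled with $(X,O)$ and any $u=u(U)\in[-1,1]^N$,
$$\mathbb P\big(|u\cdot(X-\bar X(O))|>\zeta N\big)\le\frac{I(U;X\mid O)}{\kappa N}+o(1).$$

(ii) If $O'$ is obtained by resampling, given $X$, a fixed block of at most $\kappa N$ coordinates of $O$, then $\|\bar X(O)-\bar X(O')\|\le\zeta\sqrt N$ with probability $1-o(1)$.

We write $\nu_O$ for the posterior law of $X$ in this lemma.

Fix $y$ and $\eta>0$ with $q+3\eta<1$. For the rest of this section we assume:
$$\text{no }y\text{ points of }A\text{ have all their overlaps in }[(q-3\eta)N,(q+3\eta)N].\tag{3}$$
Let $\mathcal M$ be the nonempty compact convex set of maps $\mathbf m:A\to[-1,1]^N$ with
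$$\|w-\mathbf m(w)\|^2\le(1-q-\eta)N\quad\text{for all }w\in A .$$

**Proposition 1.** Fix $\lambda$, $\tau$ and $\epsilon>0$, and let $N$ be large. Assume (3), and consider a channel with
$$\mathbb E\big[\|w-B\|^2\mid X=w\big]\le(1-q+\eta)N\quad\text{for all }w\in A .$$
Then there is $\mathbf m\in\mathcal M$ such that, for $X$ uniform on $A$,
$$\mathbb E\big\|\mathbf m(X)-\mathbb E[\mathbf m(X)\mid B,J_\tau]\big\|^2\le\epsilon N.\tag{4}$$

*Proof.* We choose constants in the following order. Let $j=\lceil2/\epsilon\rceil$ and $\zeta=\min\{\eta/10,\epsilon/(64j)\}$, and apply Lemma 1. Put $L=\lceil1/(\kappa\zeta)\rceil$ and $n_0=jL\lceil2/\kappa\rceil$. Let $y'$ be such that every colouring of the pairs of $y'$ points with $n_0+1$ colours has a monochromatic set of size $y$. Last, let $\ell\ge\zeta^{-4}$ be an integer that is large in terms of $y'$ and $\zeta$.

*Step 1: a resampling chain.* Consider the stationary chain
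$$O_0\to X_1\to O_1\to X_2\to\cdots,$$
where $X_i$ is drawn from $\nu_{O_{i-1}}$ and $O_i$ is a fresh observation of $X_i$.

By the law of large numbers, $\|X-B\|^2\le(1-q+\eta+\zeta)N$ with probability $1-o(1)$. Also $\|X-B\|^2\le4N$, and $N-\|\bar X(O)\|^2\le\mathbb E[\|X-B\|^2\mid O]$. Hence
$$\|\bar X(O_0)\|^2\ge(q-2\eta)N\quad\text{with probability }1-o(1).\tag{5}$$

The numbers $I_i=I(O_0;X_i)$ are nonincreasing and lie in $[0,N]$. So some $k$ with $1\le k\le jL$ has $I_k-I_{k+j}\le\kappa\zeta N$. By data processing,
$$I(O_0;X_i\mid O_i)=I_i-I(O_0;O_i)\le I_i-I_{i+1}\le\kappa\zeta N\qquad(k\le i<k+j).\tag{6}$$

Let $U$ consist of $O_0$ and a fixed set of coordinates of $X_k$. Write $u=\mathbb E[X_k\mid U]$ and $\Sigma=\operatorname{Cov}(X_k\mid U)$. Adding coordinate $i$ to the set raises $\mathbb E\|u\|^2$ by at least $\sum_{i'}\mathbb E\,\Sigma_{ii'}^2$. The best choice of $i$ therefore gains at least $\mathbb E\|\Sigma\|_F^2/N$. Since $\|u\|^2\le N$, some set of at most $\ell$ coordinates gives
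$$\mathbb E\|\Sigma\|_F^2\le N^2/\ell.\tag{7}$$
We fix this set.

*Step 2: the chain is confined.* We claim that
$$\mathbb P\big(\|u\|^2\le(q+\eta)N\big)\le2\zeta.\tag{8}$$
Suppose not. By (7), with probability at least $\zeta$ we have both $\|u\|^2\le(q+\eta)N$ and $\|\Sigma\|_F\le N/\sqrt{\zeta\ell}$.

Run $y'$ conditionally independent copies of the chain from the same $O_0$. By Jensen's inequality, with probability at least $(\zeta2^{-\ell})^{y'}$ they all give the same value of $U$, and this value has both properties. Given such a value, the points $X_k^a$ are i.i.d. Their overlaps have mean $\|u\|^2$ and variance
$$2u^{\mathsf T}\Sigma u+\|\Sigma\|_F^2\le3N^2/\sqrt{\zeta\ell}.$$
As $\ell$ is large, with conditional probability at least $1/2$ all these overlaps are at most $(q+\eta+\zeta)N$.

Split the coordinates into $\lceil2/\kappa\rceil$ blocks of size at most $\kappa N$. In each copy, pass from $O_{i-1}$ to $O_i$ one block at a time, for $1\le i<k$. Given $X_i$, these two are independent observations of $X_i$. So every intermediate observation has the law of $O$, and Lemma 1(ii) applies to every step.

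Let $\bar X^a_0,\dots,\bar X^a_n$, with $n\le n_0$, be the posterior means along copy $a$. Outside an event of probability $o(1)$, the following hold for every pair $a\ne a'$:

- the overlap $\bar X^a_h\cdot\bar X^{a'}_h$ is at least $(q-2\eta)N$ at $h=0$, by (5);
- it changes by at most $2\zeta N$ per step, by Lemma 1(ii);
- at $h=n$ it is within $2\zeta N$ of $X^a_k\cdot X^{a'}_k$, by two applications of Lemma 1(i) with zero information.

Thus, with probability bounded away from zero, every pair has a first index $h$ at which its overlap is at most $(q+2\eta)N$. At that index the overlap is also at least $(q-2\eta)N$. Colour the pair by $h$.

By the choice of $y'$, some $y$ copies are monochromatic. There are boundedly many choices of the copies and of the colour, so one fixed choice occurs with probability bounded away from zero. Call the corresponding observations $O^1,\dots,O^y$. Two more applications of Lemma 1(i) to each pair give:

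> $(*)$ There are coupled observations $O^1,\dots,O^y$, each with the law of $O$, such that conditionally independent samples from $\nu_{O^1},\dots,\nu_{O^y}$ have all their overlaps in $[(q-3\eta)N,(q+3\eta)N]$ with probability bounded away from zero.

This contradicts (3), which proves (8).

*Step 3: the centres.* By (7), $\mathbb E|u\cdot(X_k-u)|\le N\ell^{-1/4}\le\zeta N$. For $k\le i<k+j$, equation (6) gives $I(U;X_i\mid O_i)\le\kappa\zeta N+\ell$, while $I(U;X_{i+1}\mid O_i)=0$. Comparing both $X_i$ and $X_{i+1}$ with $\bar X(O_i)$ by Lemma 1(i), we get
$$\mathbb E|u\cdot(X_{i+1}-X_i)|\le5\zeta N .$$
Now $\|X_{k+j}-u\|^2=N-\|u\|^2-2u\cdot(X_{k+j}-u)$. Together with (8), this yields
$$\mathbb E\big(\|X_{k+j}-u\|^2-(1-q-\eta)N\big)_+\le14j\zeta N.\tag{9}$$

The transition operator of the chain $(X_i)$ is $Tg=\mathbb E[\mathbb E[g(X)\mid O]\mid X]$. It is self-adjoint with spectrum in $[0,1]$. Let $g(w)=\mathbb E[u\mid X_k=w]$ and $f=T^jg$. Then
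$$\mathbb E\|f(X)-\mathbb E[f(X)\mid O]\|^2=\langle g,T^{2j}(1-T)g\rangle\le\frac N{2j}.$$
By reversibility, $f(w)=\mathbb E[u\mid X_{k+j}=w]$. Jensen's inequality shows that (9) still holds with $f(X_{k+j})$ in place of $u$.

For $w\in A'$, define $\mathbf m(w)$ by moving $f(w)$ towards $w$ just enough to meet the constraint of $\mathcal M$. The mean square displacement is at most $14j\zeta N$. Outside $A'$ put $\mathbf m(w)=w$.

Since $t\le\tau$, the observation $J_t$ can be simulated from $J_\tau$ with independent noise. So $\mathbb E[f(X)\mid O]$ is available as a randomized predictor of $\mathbf m(X)$. The left side of (4) is therefore at most $(4\zeta+28j\zeta+1/j)N\le\epsilon N$. ∎

### C. Upper bound: a self-consistent channel

Proposition 1 assigns centres to a channel, while formula (1) assigns a good channel to given centres. We now make the two assignments agree.

Let $s'>\Psi(x)$. Choose $\delta$ with $1/\delta$ an integer and $\delta^2\le\eta$, and let $\mathcal C=\delta\mathbb Z\cap[-1,1]$. Let $\mathcal P$ be the compact set of laws of $(c,\sigma)\in\mathcal C\times\{\pm1\}$ with $\mathbb E(\sigma-c)^2\le1-q$.

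For $P\in\mathcal P$, put $m=\mathbb E[\sigma\mid c]$. The pair $(m,\sigma)$ is admissible, and $\sigma$ is independent of $c$ given $m$. Drawing a nearly optimal estimator from $(m,\sigma)$ thus gives a kernel $Q(b\mid c,\sigma)$ with
$$\mathbb E(\sigma-b)^2<1-q+\eta,\qquad H(\sigma\mid c)+I(c;b)<s'.\tag{10}$$

Both conditions are open in $P$ and convex in $Q$. A finite partition of unity gives kernels $Q_P$, on one finite alphabet $\mathcal B$, that depend continuously on $P$ and satisfy (10). By compactness, (10) survives mixing with a small multiple of the uniform law on $\mathcal B$. We may therefore assume that all masses are at least some $\lambda>0$.

Given $\mathbf m\in\mathcal M$, define a channel $W^{\mathbf m}$ as follows. On input $w$, round the centre at random:
$$c_i=\delta\lfloor\mathbf m_i(w)/\delta+V_i\rfloor,\qquad V_i\text{ i.i.d. uniform on }[0,1).$$
Let $P_w$ be the average over $i$ of the laws of $(c_i,w_i)$. The rounding is unbiased with variance at most $\delta^2$, so $P_w\in\mathcal P$. Draw the $B_i$ independently from $Q_{P_w}(\cdot\mid c_i,w_i)$.

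By (10), this channel satisfies the hypothesis of Proposition 1. It also depends continuously on $\mathbf m$.

Let $\Gamma(\mathbf m)$ be the set of $\mathbf m'\in\mathcal M$ that satisfy (4) for the channel $W^{\mathbf m}$. It is nonempty by Proposition 1. The left side of (4) is convex in $\mathbf m'$ and continuous in $(\mathbf m,\mathbf m')$, so $\Gamma$ has convex values and a closed graph. Kakutani's fixed point theorem gives $\mathbf m\in\Gamma(\mathbf m)$. We use this channel, with $X$ uniform on $A$.

The Gaussian observation carries information at most $N\tau^2/2$. Hence
$$\ln|A|\le I(X;B\mid V)+H(X\mid B,J_\tau,V)+N\tau^2/2.\tag{11}$$
In bounding these terms, a subscript $w$ denotes a quantity computed under the law $P_wQ_{P_w}$ of $(c,\sigma,b)$.

*The information term.* Let $\omega_w$ be the marginal of $b$ under this law. Let $\omega_*$ be the law on $\mathcal B^N$ obtained by choosing a type uniformly, and then a uniform sequence of that type. It satisfies $\omega_*\ge(N+1)^{-|\mathcal B|}\omega_w^{\otimes N}$ for all $w$. Using $\omega_*$ as a reference law gives
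$$I(X;B\mid V)\le N\,\mathbb E\,I_X(c,\sigma;b)+O(\ln N).$$

*The entropy term.* Let $\hat c_i$ be the rounding of $\mathbb E[\mathbf m_i(X)\mid B,J_\tau]$ with the same $V_i$, and let $\iota$ be a uniform index. For $c_\iota$ and $\hat c_\iota$ to differ, either the prediction error exceeds $\epsilon^{1/3}$, or $\mathbf m_\iota(X)/\delta+V_\iota$ is within $\epsilon^{1/3}/\delta$ of an integer. By (4),
$$\mathbb P(c_\iota\ne\hat c_\iota)\le(1+2/\delta)\epsilon^{1/3}.$$
By Fano's inequality, $H(c_\iota\mid\hat c_\iota)\le\tau$ if $\epsilon$ was chosen small enough.

Let $\Theta$ record $P_X$ to precision $1/N$, so that $H(\Theta)=O(\ln N)$. Subadditivity gives
$$H(X\mid B,J_\tau,V)\le H(\Theta)+N\,H(X_\iota\mid B_\iota,c_\iota,\Theta)+N\tau .$$
Since $P\mapsto Q_P$ is uniformly continuous, $H(X_\iota\mid B_\iota,c_\iota,\Theta)=\mathbb E\,H_X(\sigma\mid c,b)+o(1)$.

Finally, $I(c,\sigma;b)+H(\sigma\mid c,b)=I(c;b)+H(\sigma\mid c)$. Inserting both estimates in (11) and using (10), we find
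$$\ln|A|\le N\big(s'+\tau+\tau^2/2+o(1)\big).\tag{12}$$
Here $s'>\Psi(x)$ and $\tau$ are arbitrary, as are $y$ and the small number $\eta$ in (3). This gives the following bound, which completes the proof of Theorem 1.

**Upper Bound.** For $0<x<1/2$, $s_c(x)\le\Psi(x)$.

## IV. Multiplets at an exact distance

Put $\beta=10^{-3}$ and $\beta_1=\beta^6/25$. A point $w$ in the support of a law $\nu$ on $\{\pm1\}^N$ is *free* if
$$\nu(X_k=1\mid X_{<k}=w_{<k})\in[\beta,1-\beta]$$
for at least $(1/2+\beta)N$ coordinates $k$, and the same is true with $>k$ in place of $<k$. The next lemma, proved in Appendix C, lets us change one distance at a time.

**Lemma 2.** Let $C$ and $C'$ be sets of free points for $\nu$ and $\nu'$, and let
$$p(d)=\nu\otimes\nu'\{(w,w')\in C\times C':\ d_H(w,w')=d\}.$$
Then $p(d\pm2)\ge\beta_1\big(p(d)-e^{-\beta_1N}\big)$ for every $d$.

*Proof of Theorem 3.* First let $x\ge2/5$, so that $s>H_2(r)>0.5895$. Choose a small $\eta$ with
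$$\eta y^2\ln(2/\beta_1)<\beta_1 .$$
Keeping the larger parity class of $A$, we may assume that all distances are even. Suppose that $A$ has no exact $y$-multiplet at some even $d$ with $|d-xN|\le\eta N$.

We repeat the upper bound of sec. III with $H_2(r)<s'<s$, and with $\tau\le0.1$ so small that $s'+2\tau<s$. Appendix B.4 shows that the kernels can be chosen to satisfy
$$I(c,\sigma;b)<0.22$$
as well as (10). This condition is also open in $P$ and convex in $Q$. Assumption (3) was used only to contradict $(*)$. It therefore suffices to show that, for the channels $W^{\mathbf m}$, statement $(*)$ produces an exact multiplet at distance $d$. Then (12) holds, contrary to the assumed size of $A$.

*Posterior samples are free.* By convexity, $\sum_iD(W_i(\cdot\mid w)\,\|\,\omega_w)\le0.22N$ for all $w$. Let $p_0$ be the product of $\omega_*$ and the standard Gaussian density. With probability $1-o(1)$, the law of large numbers gives
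$$\ln\frac{p(O\mid X)}{p_0(O)}\le(0.22+\tau^2/2)N+o(N),$$
and Markov's inequality gives $p(O)\ge p_0(O)/N$. Since $\nu_O(X)=p(O\mid X)/(|A'|\,p(O))$, it follows that $-\ln\nu_O(X)\ge0.36N$.

Expand $-\ln\nu_O(X)$ along the coordinates, in either order. It differs from the sum of the entropies of the successive conditional laws by a martingale of variance $O(N)$. If $n$ of these laws have both masses at least $\beta$, then with probability $1-o(1)$,
$$n\ln2+NH_2(\beta)\ge0.36N-o(N).$$
This gives $n\ge0.505N$. So $X$ is free for $\nu_O$ with probability $1-o(1)$.

*Adjusting the distances.* For fixed observations and a matrix $\mathbf d$, let $p(\mathbf d)$ be the probability that the $y$ posterior samples are all free and have distance matrix $\mathbf d$. There are polynomially many matrices. By $(*)$, we can fix the observations and a matrix with $p(\mathbf d)\ge e^{-o(N)}$ whose off-diagonal entries are even and within $5\eta N/2$ of $d$.

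To change one entry, condition on the other $y-2$ samples. Apply Lemma 2 to the sets of free points at the prescribed distances from them, and average. Changing that entry by $\pm2$ retains at least a fraction $\beta_1/2$ of the probability, as long as the probability is at least $2e^{-\beta_1N}$.

At most $\eta y^2N$ changes make all off-diagonal entries equal to $d$. By the choice of $\eta$, the probability stays above $2e^{-\beta_1N}$ throughout. An exact multiplet therefore exists.

*Smaller distances.* Let $x<2/5$ and $n=5d/2$. For small $\eta$ we have $n\le N$, and some subcube of dimension $n$ contains at least $2^ne^{-xN/4}\ge e^{0.59n}$ points of $A$. Since $H_2(r(2/5))<0.5896$, the first case applies in that subcube. ∎

## V. Consequences for the perceptron

Let $p_K=\mathbb P(|\mathcal N(0,1)|\le K)$ and $\alpha_c(K)=-\ln2/\ln p_K$. We use two known facts about the RBP with $0<\alpha<\alpha_c(K)$.

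- With high probability (w.h.p.) there are $e^{N(\ln2+\alpha\ln p_K)+o(N)}$ solutions. This is Theorem 2 of ref. [3], whose analytic assumption was verified in ref. [4].
- There is $\delta_0>0$ such that w.h.p. a fraction $1-o(1)$ of the solutions have no other solution within distance $\delta_0N$ [5, Theorem 1.1]. We call these solutions *isolated*.

Applying Theorems 1 and 3 to the set of isolated solutions gives the following.

**Corollary 1.** Let $0<x<1/2$ and
$$0<\alpha<\frac{\ln2-\Psi(x)}{\ln(1/p_K)} .$$
For every $y$ and $\eta>0$, w.h.p. there is a $(y,x,\eta)$-multiplet made entirely of isolated solutions. For $x\ge2/5$ it can be taken exact, at distance $2\lfloor xN/2\rfloor$.

For $K=1$ and $x=1/3$ this covers $\alpha\le0.46$. At a fixed distance, then, the members of a large multiplet need not have any close neighbours. In the other direction, a sufficiently dense region does force multiplets.

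**Corollary 2.**

(a) Fix $0<\rho<1/2$ and $y$, and let $N$ be large. If $A$ contains a fraction at least $e^{-\rho N/5}$ of a Hamming sphere of radius $\lfloor\rho N\rfloor$, then it contains an exact $y$-multiplet at distance $2\lfloor2\rho N/5\rfloor$.

(b) For every $0<\alpha<\alpha_c(K)$ there is $x_0>0$ such that, for every $0<x<x_0$ and every $y$, the RBP w.h.p. has an exact $y$-multiplet at distance $2\lfloor xN/2\rfloor$.

Part (a) applies at all small radii to the ultra-dense regions of ref. [1]. Part (b) answers the question recalled in the Introduction.

*Proof.* (a) Let $n=2\lfloor\rho N\rfloor$. A uniform point of the sphere is obtained by choosing $n$ coordinates at random and flipping a random half of them. So some subcube of dimension $n$ contains at least $e^{-\rho N/5}\binom n{n/2}\ge e^{0.59n}$ points of $A$. Apply Theorem 3 there with $x=2/5$.

(b) Choose $K_0<K$ with $\alpha<\alpha_c(K_0)$. Put $\theta=5x/2$ and set aside $\lfloor\theta N\rfloor$ weights. For small $x$, the other weights can w.h.p. be chosen to contribute at most $K_0$ in absolute value to every constraint.

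Requiring the reserved weights to contribute at most $K-K_0$ defines another RBP. Its entropy per weight is
$$\ln2+\frac\alpha\theta\ln p_{(K-K_0)/\sqrt\theta},$$
which exceeds $0.59$ for small $x$. Apply Theorem 3 to it with normalized distance $2/5$. ∎

## VI. Conclusions

We have determined, at every distance $0<x<1/2$, how many solutions force nearly equidistant multiplets of every size. No argument based on the number of solutions alone can reach a larger load than that of Corollary 1. The random perceptron has more structure, and Corollary 2(b) shows that at small distances its multiplets persist well beyond this load.

Three questions remain open here. For exact distances below $2N/5$, we have only placed the threshold between $\Psi(x)$ and $\ln2-x/4$. We have not located the point of $[(\sqrt5-1)/4,\,1/3]$ beyond which a single Hamming ball is optimal. Finally, we have not determined the threshold for any one fixed value of $y$.

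## Appendix A: Proof of Lemma 1

Put $\theta=\zeta^2/6$ and $\gamma=\zeta\theta\tau^2/200$.

*Choice of $t$ and $A'$.* For $w\in A$, draw $B$ from input $w$, and for $0\le t\le1$ define
$$F_w(t)=\ln\sum_{v\in A}W(B\mid v)\exp\big(t^2(w\cdot v+N)+t\,G\cdot v\big).$$
The normalized summands form the posterior $\tilde\nu_O$ for the uniform prior on $A$.

The function $F_w$ is convex in $t$. It changes by at most $\ln(1/\lambda)$ when one $B_i$ changes, and it is $\sqrt N$-Lipschitz in $G$. The Efron–Stein and Gaussian Poincaré inequalities give $\operatorname{Var}F_w(t)=O(N)$.

The mean $f_w=\mathbb EF_w/N$ is convex with $-1\le f_w'\le5$. So the integral of
$$\Delta_w(t)=f_w'(t+\gamma)-f_w'(t-\gamma)$$
over $[\tau/2,\tau]$ is at most $12\gamma$. Choose $t$ in this interval at which the average of $\Delta_w(t)$ over $A$ is at most $24\gamma/\tau$. By Markov's inequality, the set $A'=\{w:\Delta_w(t)\le\theta\tau/8\}$ has size at least $(1-\zeta)|A|$.

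*Concentration of the overlap.* Let
$$\Lambda(v)=2t(w\cdot v+N)+G\cdot v=t\,w\cdot v+J_t\cdot v+2tN .$$
Since $w\cdot v+N\ge0$, we have $\tilde\nu_O(e^{\pm\gamma\Lambda})\le e^{F_w(t\pm\gamma)-F_w(t)}$. For $w\in A'$, the variance bound and the convexity of $f_w$ show that, with probability $1-o(1)$,
$$\tilde\nu_O\big(|\Lambda-Nf_w'(t)|>\theta\tau N/4\big)\le e^{-\gamma\theta\tau N/8+o(N)}.$$

Now let $X$ be uniform on $A'$. Then $\nu_O=\tilde\nu_O(\cdot\mid A')$, and $\mathbb P(\tilde\nu_O(A')<1/N)\le2/N$. So the same bound holds for $\nu_O$.

For $v$ drawn from $\nu_O$, the pair $(v,O)$ has the law of $(X,O)$. Hence $J_t\cdot v$ has law $\mathcal N(tN,N)$. By Markov's inequality, $\nu_O(|J_t\cdot v-tN|>\theta\tau N/4)$ is exponentially small with probability $1-o(1)$.

Combining the two bounds, there are $\kappa_0>0$ and numbers $a_w$ such that, with probability $1-o(1)$, the input $w=X$ satisfies
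$$\nu_O\{v:\ |w\cdot v-a_w|>\theta N\}\le e^{-2\kappa_0N}.$$
Call such a $w$ an *anchor* for $O$. Call $O$ *good* if its anchors have $\nu_O$-mass $1-o(1)$. With a suitable choice of this $o(1)$, the observation is good with probability $1-o(1)$.

Write $\bar\rho$ for the mean of a law $\rho$. If $\rho',\rho''\le e^{\kappa_0N}\nu_O$, then every anchor satisfies $|w\cdot(\bar\rho'-\bar\rho'')|\le(2\theta+4e^{-\kappa_0N})N$. Consequently, if $\rho$ gives mass $1-o(1)$ to the anchors,
$$|\bar\rho\cdot(\bar\rho'-\bar\rho'')|\le3\theta N.\tag{A1}$$

*Proof of (i).* Let $O$ be good and $u\in[-1,1]^N$. Let $E$ be the set of anchors with $u\cdot(w-\bar X(O))>\zeta N$. Suppose that $\nu_O(E)\ge e^{-\kappa_0N}$, and put $\rho=\nu_O(\cdot\mid E)$. Two applications of (A1) give
$$\|\bar\rho-\bar X(O)\|^2\le6\theta N=\zeta^2N,$$
which contradicts the definition of $E$. The same argument applies to $-u$.

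Let $\mathcal E$ be the event that $O$ is good, $X$ is an anchor, and $|u\cdot(X-\bar X(O))|>\zeta N$. Let $\mathbb P'$ be the law under which $(U,O)$ is unchanged and $X$ is redrawn from $\nu_O$. We have just shown that $\mathbb P'(\mathcal E)\le2e^{-\kappa_0N}$. Moreover $D(\mathbb P\|\mathbb P')=I(U;X\mid O)$. The inequality
$$\mathbb P(\mathcal E)\ln\frac1{\mathbb P'(\mathcal E)}\le D(\mathbb P\|\mathbb P')+\ln2$$
now gives (i) for any $\kappa\le\kappa_0/2$.

*Proof of (ii).* Take $\kappa=\kappa_0/(4+2\ln(1/\lambda))$. With probability $1-o(1)$, both $O$ and $O'$ are good, and their Gaussian parts differ by at most $2\kappa N$ in $\ell^1$. Then each of $\nu_O$ and $\nu_{O'}$ is at most $e^{\kappa_0N}$ times the other. Apply (A1) once for $O$ with $\rho=\nu_O$, and once for $O'$ with $\rho=\nu_{O'}$. Adding gives $\|\bar X(O)-\bar X(O')\|^2\le\zeta^2N$. ∎

## Appendix B: Evaluation of the formula

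We use the function
$$\varphi(z)=\ln2-H_2\Big(\frac{1-z}2\Big)=\sum_{k\ge1}\frac{z^{2k}}{2k(2k-1)} .$$
It is convex and increasing in $z^2$. Every admissible pair therefore has
$$H(\sigma\mid m)=\ln2-\mathbb E\varphi(m)\le H_2(r),$$
with equality for $m=\pm\sqrt q$. In particular $\Psi(x)\ge H_2(r)$.

### 1. A reduction

When constructing estimators, we may assume that $m$ is symmetric and $\mathbb Em^2=q$.

To see this, take an independent uniform sign $\varepsilon$ and an independent Bernoulli variable $\chi$ with mean $q/\mathbb Em^2$. The pair $(m',\sigma')=(\varepsilon\chi m,\varepsilon\sigma)$ is admissible and has both properties. Draw an estimator $b'$ from $(m',\sigma')$. Then $b=\varepsilon b'$ is an estimator for $(m,\sigma)$.

With $Z=(m,\varepsilon,\chi)$, we have
$$I(m,\sigma;b)\le I(Z,\sigma';b')=I(m',\sigma';b'),$$
and
$$\begin{aligned}H(\sigma\mid m)+I(m;b)&\le H(\sigma'\mid Z)+I(Z;b')\\&=I(m',\sigma';b')+H(\sigma'\mid Z,b')\le H(\sigma'\mid m')+I(m';b').\end{aligned}$$

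### 2. Proof of Theorem 2(a)

Let $m$ be symmetric with $\mathbb Em^2=q$, and put $a=|m|$. Take $v$ uniform on $[0,1]$ and a uniform sign $S$, independent of each other and of $m$. We can realize the pair by
$$\sigma=\begin{cases}\operatorname{sign}m,&v<a,\\ S,&v\ge a.\end{cases}\tag{B1}$$

Let $F$ be the distribution function of $a$. By symmetry, $b=\mathbb E[\sigma\mid v,S]$ equals $S\,F(v)$. It is finitely valued and independent of $m$. If $a'$ is an independent copy of $a$, the Cauchy–Schwarz inequality gives
$$\mathbb E(\sigma-b)^2=1-\int_0^1F^2=\mathbb E\max(a,a')=\int_0^12z\,F^{-1}(z)\,dz\le2\sqrt{q/3}.$$
This is at most $1-q$ when $q\le1/3$. So for $x\ge1/3$ there is an estimator with $I(m;b)=0$. ∎

### 3. Proof of Theorem 2(b) and (c)

Take $m=\sqrt q\,\varepsilon$ with $\varepsilon$ a uniform sign. For any estimator $b$, put $g=\mathbb E[\sigma\mid b]$ and $h=\mathbb E[\varepsilon\mid b]$. Then
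$$\mathbb Eg^2\ge q,\qquad\mathbb E|g-h|\le\mathbb E|\sigma-\varepsilon|=2r,\qquad I(m;b)=\mathbb E\varphi(h).$$

First, $\mathbb E|h|\ge q-2r=q+\sqrt q-1$. This is positive exactly when $x<(\sqrt5-1)/4$. In that range $\Psi(x)\ge H_2(r)+\varphi(q-2r)$, which proves (b).

Second, $\mathbb Eh^2\ge q-4r$. For small $x$ this gives
$$\Psi(x)\ge\ln2+H_2(r)-H_2\big(r(x+2r)\big).$$

For the upper bound, take any admissible pair. Let $b=\sqrt q\,\sigma\varepsilon'$, where $\varepsilon'$ is an independent sign with mean $\sqrt q$. This is an estimator, and $I(m;b)\le\mathbb E\varphi(\sqrt q\,m)$. The function $\varphi(z)-\varphi(\sqrt q\,z)$ is convex and increasing in $z^2$, so
$$\Psi(x)\le\ln2-\varphi(\sqrt q)+\varphi(q)=\ln2+H_2(r)-H_2(x).$$
Since $r=x/2+O(x^2)$ and $r(x+2r)=x+O(x^2)$, both bounds have the expansion stated in (c). ∎

### 4. The estimator used in sec. IV

Let $q\le1/5$, and use the reduction and the coupling (B1). Put
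$$z=\frac{\sqrt q}{1-\mathbb Ea}\le\frac{\sqrt q}{1-\sqrt q}<0.81,\qquad b=\sqrt q\,S\varepsilon',$$
where $\varepsilon'$ is an independent sign with mean $z$.

Since $\mathbb E[\sigma S]=1-\mathbb Ea$, we have $\mathbb E(\sigma-b)^2=1-q$. Also $I(m;b)=0$, so $H(\sigma\mid m)+I(m;b)\le H_2(r)$.

From (B1), $\sigma\,\mathbb E[S\mid m,\sigma]\ge0$, so $|\mathbb E[S\mid m,\sigma]|$ has mean $1-\mathbb Ea$. Convexity of $\varphi$ then gives
$$I(m,\sigma;b)=\mathbb E\,\varphi\big(z\,\mathbb E[S\mid m,\sigma]\big)\le(1-\mathbb Ea)\,\varphi(z)=\sqrt q\,\frac{\varphi(z)}z\le\frac{\varphi(0.81)}{0.81\sqrt5}<0.21 .$$

## Appendix C: Proof of Lemma 2

We may assume that $p(d)\ge e^{-\beta_1N}$. Let $\mathbb P$ be $\nu\otimes\nu'$ conditioned on the event defining $p(d)$. Then $D(\mathbb P\|\nu\otimes\nu')\le\beta_1N$. Let $k$ be an independent uniform coordinate.

Let $\rho_k$ be the $\nu$-law of coordinate $k$ given $w_{<k}$. Let $\rho_k'$ be the $\nu'$-law of coordinate $k$ given $w'_{>k}$. The chain rule and Pinsker's inequality give
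$$\mathbb E\big\|\mathbb P(w_k=\cdot\mid w',w_{<k})-\rho_k\big\|_{TV}\le\sqrt{\beta_1},\tag{C1}$$
and likewise for $w_k'$ given $(w,w'_{>k})$.

Let $E$ be the event that all masses of $\rho_k$ and $\rho_k'$ are at least $\beta$. Both points are free, so $\mathbb P(E)\ge2\beta$. Fix a sign $\varepsilon$. By (C1),
$$\mathbb P(E,\ w_kw_k'=\varepsilon)\ge2\beta^2-\sqrt{\beta_1}.$$

Call $\Phi=(w_{<k},w'_{>k})$ the *frame*, and put
$$f=d_H(w_{>k},w'_{>k}),\qquad g=d_H(w_{<k},w'_{<k}).$$
Given the frame, $f$ depends only on $w$, and $g$ depends only on $w'$. The total distance is $f+g+\mathbf 1(w_k\ne w_k')$.

Call a sample *switchable* if both laws $\mathbb P(w_k=\cdot\mid\Phi,w_k',g)$ and $\mathbb P(w_k'=\cdot\mid\Phi,w_k,f)$ have all masses at least $\beta/2$. By convexity, (C1) also holds for these coarser conditionings. So by Markov's inequality, the probability that $E$ occurs and the sample is not switchable is at most $4\sqrt{\beta_1}/\beta$. Since $\sqrt{\beta_1}=\beta^3/5$, we can fix $k$ such that
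$$\mathbb P(\text{switchable},\ w_kw_k'=\varepsilon)\ge\beta^2.$$

For each frame, let $\pi(a,f)$ be the $\nu$-mass of the points $w\in C$ that agree with the frame, have $w_k=a$, and have the given value of $f$. Define $\pi'(a',g)$ in the same way. For every $d'$, the number $p(d')$ is the sum of $\pi(a,f)\pi'(a',g)$ over all frames and all values with $f+g+\mathbf 1(a\ne a')=d'$.

Consider a switchable term of $p(d)$ with $aa'=\varepsilon$. Given $(\Phi,a',g)$, the only values of $(w_k,f)$ compatible with distance $d$ are $(a,f)$ and $(-a,f-\varepsilon)$. The same holds with the two points exchanged. Hence
$$\pi(-a,f-\varepsilon)\ge\tfrac\beta2\,\pi(a,f),\qquad\pi'(-a',g-\varepsilon)\ge\tfrac\beta2\,\pi'(a',g).$$

The map $(\Phi,a,f,a',g)\mapsto(\Phi,-a,f-\varepsilon,-a',g-\varepsilon)$ is injective, and it sends these terms to terms of $p(d-2\varepsilon)$. Therefore
$$p(d-2\varepsilon)\ge\frac{\beta^4}4\,p(d)\ge\beta_1\,p(d)$$
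for both signs $\varepsilon$. ∎
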